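\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}

\title{On optimal black-box language compression\\ for sets of size up to $2^{n/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every string in a set $A$ of $2^k$ strings of length $n$ can be distinguished from all other strings by a polynomial-time program of length $2k+O(\log n)$ that has oracle access to $A$. The factor $2$ is known to be necessary when $k$ is a small fraction of $n$. We show, with no hardness assumption, that for every $k\le n/2$ some sets require programs of length $\min\{2k,\,k+n/3\}-O(\log n)$. This lower bound holds in the presence of any additional oracle. We also show that, relative to one fixed decidable oracle that does not depend on $A$, length $\min\{2k,\,k+n/3\}+O(\log n)$ suffices for every set with $k\le n/2$, and that the programs need only two queries to $A$. Thus, in the black-box model, where only queries to $A$ are counted, the worst-case cost of language compression is determined for all $k\le n/2$, and the factor $2$ stops being optimal at size $2^{n/3}$.
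\end{abstract}

\section{Introduction}

A member of a set $A\subseteq\zo^n$ of size $2^k$ can be named with $k$ bits. The language compression problem asks how long the names must be if one has to recognize efficiently the string to which a name belongs. The standard formalization is Sipser's \emph{distinguishing complexity}~\cite{sip}: $\cd^{t,A}(x)$ is the length of a shortest program that runs in time $t$ with oracle $A$ and accepts $x$ and nothing else. Sipser showed that about $k$ bits suffice in polynomial time if the program also receives a polynomially long advice string that depends on $A$. Without advice, the best general upper bound is $2k+O(\log n)$, due to Buhrman, Fortnow, and Laplante~\cite{bfl}. It improves on the trivial bound $n+O(1)$ for $k$ up to about $n/2$. Buhrman, Laplante, and Miltersen~\cite{blm} constructed sets that require $2k-O(1)$ bits, using the bound of D'yachkov and Rykov~\cite{dr} on cover-free families.

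Lengths close to $k$ are possible if one gives up a small fraction of the strings~\cite{bfl} or allows nondeterminism~\cite{blvm}. Vinodchandran and Zimand~\cite{vz}, extending~\cite{zim}, restrict the set instead. Assuming that some function in E requires exponential space, they obtain $k+O(\log n)$ for every set in PSPACE/poly. They complement this by showing that the lower bound of~\cite{blm} holds for a set computable in any given time-constructible superpolynomial space bound.

These lower bounds concern very sparse sets. Their proofs choose a pool of strings so unrelated that no short program, when run on one of them, queries another. On subsets of the pool the oracle is useless, and what remains is a question about cover-free families. In the version given in~\cite[Section~4]{vz}, the pool has at most $2^{n/8}$ strings and $k$ is at most about $n/24$. The constant can be improved, but the method has a natural limit. With $M$ programs, each string can point to $M$ others, so one can count only on a pool of about $2^n/M$ strings. The pool must have more than $M$ strings, and for $M=2^{2k}$ this restricts $k$ to about $n/4$.

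\subsubsection*{Our Contribution}

We ask how far the lower bound of~\cite{blm,vz} extends to denser sets, where a program can find other members of $A$ and use them as evidence. We answer this question in the black-box model for the whole range $k\le n/2$. Theorems~\ref{t:lower} and~\ref{t:upper} give the precise and more general statements.

\medskip

\noindent\emph{Main Result.} {\em Let $0\le k=k(n)\le n/2$ be an integer.
\begin{itemize}
\item[(1)] For every polynomial $t$ there is a set $A$ such that, for all large $n$, $|\an|=2^k$ and some $x\in\an$ satisfies
\[
\cd^{t,A}(x)\ \ge\ \min\{2k,\ k+n/3\}-O(\log n).
\]
The same statement holds relative to any additional oracle.
\item[(2)] There are a decidable oracle $\Pi$ and a polynomial $t$ such that, for every set $A$ with $|\an|\le 2^k$ and every $x\in\an$,
\[
\cd^{t,A\oplus\Pi}(x)\ \le\ \min\{2k,\ k+n/3\}+O(\log n).
\]
The program makes at most two queries to $A$.
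\end{itemize}
}

By part~(1), the upper bound of~\cite{bfl} is tight up to $O(\log n)$ for all $k\le n/3$, with no assumption and no additional oracle. By part~(2), the constant $1/3$ cannot be raised by a relativizing argument, and the weaker bound $k+n/3$ that takes over at that point is also the best such an argument can give. For instance, the black-box cost of compressing sets of size $2^{n/2}$ is $5n/6\pm O(\log n)$. Our lower bound loses only $O(\log q)$ bits against programs that make $q\ge n$ queries. So for $k\le n/2$, even $2^{o(n)}$ queries save only $o(n)$ bits over two queries.

The upper bound turns hash collisions to our advantage. We choose a hash function under which few members of $A$ collide. If $x$ does not collide, its hash value identifies it. Otherwise we identify a string $y$ that collides with $x$, and we only need to separate $y$ from the other colliding strings. The fingerprint that does this also serves as a pointer from $x$ to $y$, so the program can check the collision with one query.

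For the lower bound, the natural way to defeat a program that accepts $x$ is to add to $A$ a second string that it accepts. In a dense set, the new string may be noticed by other programs, which then begin to accept $x$ and must be defeated in turn. The main work is to bound this cascade. We do so by giving every program a small set of strings that defeats it regardless of which other strings of a random pool are added, and by proving that these sets are seldom noticed from $x$.

We do not know whether the oracle $\Pi$ can be removed from part~(2). It stores a lossless condenser with better parameters than those of the explicit constructions we know. Also, for small sets the bound in~\cite{blm,vz} has a better additive term than ours, and we claim only decidability, not a small space bound, for the hard set.

\section{Preliminaries}

Logarithms are in base $2$, and $\an$ is the set of strings of length $n$ in $A$. When $n$ is fixed, we write $X=\zo^n$ and $N=2^n$. Programs run on a fixed efficient universal oracle machine. The oracle $A\oplus\Pi$ gives access to both $A$ and $\Pi$.

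\begin{definition}[Distinguishing complexity~\cite{sip}]
$\cd^{t,A}(x)$ is the least length of a program that, with oracle $A$, halts within $t(|v|)$ steps on every input $v$ and accepts exactly when $v=x$.
\end{definition}

The lower bound is proved in the following black-box model, in which computation is free.

\begin{definition}[Query programs]
A \emph{$q$-query program} $p$ assigns to each $x\in X$ a decision tree of depth at most $q$. Its internal nodes ask whether a string of $X$ is in the oracle, and its leaves accept or reject. We denote by $p^A(x)$ the computation of this tree with oracle $A\subseteq X$. We say that $p$ \emph{isolates} $x$ in $A$ if $x\in A$, $p^A(x)$ accepts, and $p^A(y)$ rejects for every $y\in A\setminus\{x\}$.
\end{definition}

We may assume that no computation repeats a query.

\subsubsection*{Cores and upper tails}

A \emph{term} over a finite set $U$ is a partial function $\tau$ from $U$ to $\zo$. Its \emph{width} is the size of its domain. A set $S\subseteq U$ \emph{satisfies} $\tau$ if the characteristic function of $S$ extends $\tau$.

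Let $\calF$ be a family of terms and let $B\subseteq U$. A set $C\subseteq U$ is a \emph{core of $\calF$ for $B$} if the following holds for every $S$ with $B\cap C\subseteq S\subseteq B$: if $S$ satisfies a term of $\calF$, then it satisfies a term of $\calF$ whose domain is contained in $C$. The proof of the next lemma uses the dichotomy between many disjoint sets and a small hitting set, as in the sunflower lemma~\cite{er} and in~\cite{fss}.

\begin{lemma}\label{l:core}
For every $w\ge0$ there is a constant $b\ge 0$ such that the following holds for all $n\ge2$. Let $\calF$ be a family of terms over $U$ of width at most $w$, and let $B$ be a uniformly random subset of $U$. With probability at least $1-n^b4^{-n}$, there is a core of $\calF$ for $B$ of size at most $n^b$.
\end{lemma}

\begin{proof}
We use induction on $w$. If $\calF$ is empty or contains the empty term, then $\emptyset$ is a core. This covers $w=0$. Otherwise, take a maximal subfamily of terms with pairwise disjoint domains.

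Suppose that it has at least $2^{w+1}n$ terms. Then $B$ satisfies one of them, except with probability at most $(1-2^{-w})^{2^{w+1}n}\le4^{-n}$. The domain $C$ of that term is a core, because every $S$ with $B\cap C\subseteq S\subseteq B$ agrees with $B$ on $C$.

Suppose that it has fewer terms. The union $Z$ of their domains has size at most $w2^{w+1}n$ and meets the domain of every term of $\calF$. Group the terms of $\calF$ by their restriction $\sigma$ to $Z$. There are at most $(2|Z|+1)^w$ groups. Let $\calF_\sigma$ consist of the restrictions to $U\setminus Z$ of the terms in the group of $\sigma$. These have width at most $w-1$. By induction and the union bound, except with probability $n^{O(1)}4^{-n}$, every $\calF_\sigma$ has a core $C_\sigma$ of size $n^{O(1)}$. Put $C=Z\cup\bigcup_\sigma C_\sigma$. If $B\cap C\subseteq S\subseteq B$ and $S$ satisfies a term in the group of $\sigma$, then $S$ satisfies $\sigma$ and some term of $\calF_\sigma$ with domain in $C_\sigma$. The union of these two terms is a term of $\calF$ with domain in $C$.
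\end{proof}

We also use a standard moment bound for polynomials with nonnegative coefficients (compare~\cite{kv,jor}).

\begin{lemma}\label{l:tail}
Let $U$ contain each element of a finite set $Y$ independently with probability $\rho>0$. Let $f$ be a nonnegative linear combination of indicators of events $T\subseteq U$, where $|T|\le w$. If $\Gamma>0$ and $\ex[f\mid Z\subseteq U]\le\Gamma$ for all $Z\subseteq Y$ with $|Z|\le wm$, then $\prob[f>2\Gamma]\le2^{-m}$.
\end{lemma}

\begin{proof}
For $i<m$, the power $f^i$ is a nonnegative combination of indicators of events $Z\subseteq U$ with $|Z|\le wm$. Hence $\ex[f^{i+1}]\le\Gamma\cdot\ex[f^i]$, and so $\ex[f^m]\le\Gamma^m$. Apply Markov's inequality to $f^m$.
\end{proof}

\section{Main result}

This section proves the lower bound. For $k\le n/2$, the third term of the minimum below can be omitted.

\begin{theorem}\label{t:lower}
For every $\epsilon\in(0,1)$ there is a constant $c$ with the following property. Let $\Pi$ be any oracle, and let $t(n)\ge n$ and $0\le k(n)\le(1-\epsilon)n$ be integer functions. There is a set $A$ such that, for all large $n$ and $k=k(n)$, we have $|\an|=2^k$ and some $x\in\an$ satisfies
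\[
\cd^{t,A\oplus\Pi}(x)\ \ge\ \min\Big\{2k,\ k+\frac n3,\ \frac{k+2n}{3}\Big\}-c\log t(n).
\]
If $t$, $k$ and $\Pi$ are computable, then $A$ is decidable.
\end{theorem}

We derive it from a statement about query programs.

\begin{theorem}\label{t:comb}
For every $\epsilon\in(0,1)$ there is a constant $c$ with the following property. Let $q\ge n\ge2$ and $M\ge1$ satisfy $q^cM\le N^{1-\epsilon}$. Let $\calP$ be a family of at most $M$ $q$-query programs, and let $F\subseteq X$ have size at most $N/8$. Then there are $A\subseteq X\setminus F$ and $x\in A$ such that no program in $\calP$ isolates $x$ in $A$, and
\[
|A|\ \le\ q^c\Big(M^{1/2}+\frac{M}{N^{1/3}}+\frac{M^3}{N^2}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $c_0$ be the constant of Theorem~\ref{t:comb} for $\epsilon/3$. We build $A$ one length at a time, starting from a large length. Along the way we \emph{forbid} some strings, meaning that they will never enter $A$.

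At length $n$, let $q=t(n)$, let $\lambda$ be the minimum in the statement, and put
\[
\ell=\lfloor\lambda-(2c_0+4)\log q\rfloor,\qquad M=2^\ell.
\]
If $\ell\le0$, any $2^k$ strings that are not forbidden will do. Otherwise, note that $\lambda\le(1-\epsilon/3)n$, so $q^{c_0}M\le N^{1-\epsilon/3}$. Each of the numbers $M^{1/2}$, $M/N^{1/3}$ and $M^3/N^2$ is at most $2^kq^{-c_0-2}$.

Regard each program of length less than $\ell$ as a $q$-query program on $X$. Queries to $\Pi$ and to shorter strings have known answers, queries to longer strings of $A$ are answered negatively, and a computation that exceeds $q$ steps rejects. Theorem~\ref{t:comb} gives a set $A_n$ of at most $2^k$ strings, none of them forbidden, and a string $x\in A_n$ that none of these programs isolates.

For each program choose one computation that shows its failure: a rejection of $x$, or an acceptance of another string. Forbid all strings of length at least $n$ outside $A_n$ about which these computations query $A$. Then enlarge $A_n$ to exactly $2^k$ strings of length $n$, avoiding forbidden ones, and let $\an$ be the result. The chosen computations never change afterwards, so $\cd^{t,A\oplus\Pi}(x)\ge\ell$.

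Stage $n$ forbids at most $qM\le 2^{(1-\epsilon/3)n}$ strings. The total up to that stage is thus at most $n2^{(1-\epsilon/3)n}\le N/8$, which justifies both the use of Theorem~\ref{t:comb} and the enlargement. Each stage is a finite search, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:comb}]
Let $w=\lceil3/\epsilon\rceil$, and let $b$ be the constant of Lemma~\ref{l:core} for $w$. We write $f\lesssim g$ if $f\le q^{e}g$ for an exponent $e$ that depends only on $w$ and $b$. This notation absorbs constants and fixed powers of $n$. The constant $c$ is chosen last. Since $n^c\le2^n$ implies $n\ge c$, we may assume that $n$ is large. Put
\[
R=\big\lceil\min\{M^{1/2},N^{1/3}\}\big\rceil,\qquad
\rho=\frac{200\,n^bM}{N},\qquad
\Lambda=R+\rho R^2+\rho^2M,
\]
\[
\theta=\frac{1}{10(1+\rho R)},\qquad L=\frac{4wn}{\theta}.
\]
For large $c$ we have $2q\rho\le N^{-\epsilon}$ and $(q+2)M\le N/8$. Also $\theta\rho\le1/R$ and $LR\lesssim\Lambda$. By the choice of $R$ and $\rho$, it is enough to achieve
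\begin{equation}\label{e:goal}
|A|\ \lesssim\ M/R+\Lambda .
\end{equation}

\medskip
\noindent\emph{Step 1: Removing programs that can be defeated in bulk.}
Start with $G=\emptyset$ and $Y=X\setminus F$, and call all programs \emph{live}. Suppose that there are $x,y\in Y$, possibly equal, and $R$ live programs that accept $x$ with oracle $G\cup\{x,y\}$. Then add $x$ and $y$ to $G$, declare these $R$ programs no longer live, and delete from $Y$ the strings $x,y$ and all strings queried in these $R$ computations. Repeat as long as possible.

There are at most $M/R$ rounds. Hence $|G|\le2M/R$, and at most $(q+2)M\le N/8$ strings are deleted. A program that is not live accepts a member of $G$ with every oracle $G\cup S$, $S\subseteq Y$, so it cannot isolate a member of $S$. Our final set will have this form. From now on we consider only live programs, and we abbreviate $p^{G\cup S}$ to $p^S$.

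For distinct $x,y\in Y$, let $a(x,y)$ be the number of programs $p$ such that $p^{\{x,y\}}(x)$ queries $y$ and accepts. Let $a(x,x)=0$. One can think of $a(x,y)$ as the price, in new programs to defeat, of putting $y$ in the set together with $x$. If $p^{\{x,y\}}(x)$ queries $y$, then so does $p^{\{x\}}(x)$. Therefore $\sum_ya(x,y)\le qM$ for every $x$. It follows that at most $N/4$ strings $y$ have $\sum_xa(x,y)>4qM$, and we delete these from $Y$ as well. Now $|Y|\ge N/2$, and for all $x,y\in Y$,
\begin{equation}\label{e:single}
\text{fewer than $R$ programs $p$ have $p^{\{x\}}(x)$ accepting,}
\end{equation}
\begin{equation}\label{e:a}
a(x,y)\le R,\qquad\sum_{z\in Y}a(x,z)\le qM,\qquad\sum_{z\in Y}a(z,y)\le4qM.
\end{equation}

\medskip
\noindent\emph{Step 2: Choosing a pool.}
Let $x\in Y$. Call $T\subseteq Y\setminus\{x\}$ \emph{readable} for $(p,x)$ if there is a set $S$ with $x\in S\subseteq T\cup\{x\}$ such that $p^S(x)$ queries every member of $T$. Such a computation and the set $T$ are determined by the times at which the members of $T$ are queried and by the answers to those queries. Hence
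\begin{equation}\label{e:read}
\text{at most $(2q)^j$ sets of size $j$ are readable for $(p,x)$.}
\end{equation}

Consider a \emph{pool} $U\subseteq Y$ and let $x\in S\subseteq U$. The \emph{view} of the computation $p^S(x)$ is the term that records its queries in $U\setminus\{x\}$ and their answers. For every $j$, the set $T$ of the first $j$ such queries is readable, as witnessed by $(S\cap T)\cup\{x\}$. Let $\calV(p,x)$ be the set of views of the accepting computations $p^S(x)$ with $x\in S\subseteq U$. A view determines the computation, so
\begin{equation}\label{e:view}
\text{if $x\in S\subseteq U$ and $S$ satisfies some $\tau\in\calV(p,x)$, then $p^S(x)$ accepts.}
\end{equation}
Let $H(p,\tau)=\{x\in U:\tau\in\calV(p,x)\}$. Call $\tau$ \emph{popular} for $p$ if $|H(p,\tau)|\ge L$, and \emph{rare} otherwise. Put
\[
J_p=\{x\in U:\calV(p,x)\text{ contains a term that is rare for }p\}.
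\]
Finally, let $\mu(x)$ be the number of programs $p$ such that $U$ contains a two-element set that is readable for $(p,x)$.

\begin{claim}\label{c:pool}
There is a pool $U\subseteq Y$ such that
\begin{itemize}
\item[(a)] $|U|\ge\rho N/4$;
\item[(b)] every view has width less than $w$;
\item[(c)] $\sum_{x,y\in U}a(x,y)\lesssim\rho^2NM$ and $\sum_{x\in U}\mu(x)\lesssim\rho^3NM$;
\item[(d)] $\sum_{x\in J_p}a(x,z)\lesssim\Lambda$ for every program $p$ and every $z\in Y$.
\end{itemize}
\end{claim}

We postpone the proof of the claim and fix such a pool. By~(b), the members of $\calV(p,x)$ correspond to leaves of a binary tree of depth less than $w$, so $|\calV(p,x)|\le2^w$.

\medskip
\noindent\emph{Step 3: Choosing $x$ and the strings that may accompany it.}
Let $B$ be a uniformly random subset of $U$, and let $D$ contain each member of $B$ independently with probability $\theta$. Choose $x$ uniformly from $U$, independently of $B$ and $D$. The set $D$ will take care of popular views, and cores will take care of rare ones.

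There are at most $M(2N+1)^{w-1}\le N^{2w-1}$ pairs $(p,\tau)$ with $\tau$ popular for $p$. For each of them, $D$ misses $H(p,\tau)$ with probability at most $\exp(-\theta L/2)\le N^{-2w}$. Thus, except with probability $1/N$,
\begin{equation}\label{e:pop}
D\cap H(p,\tau)\neq\emptyset\quad\text{whenever $\tau$ is popular for $p$.}
\end{equation}

For each $p$, apply Lemma~\ref{l:core} to the family of terms $\tau\cup\{v\mapsto1\}$, where $v\in U$ and $\tau\in\calV(p,v)$. If this family has a core for $B$ of size at most $n^b$, let $C_p$ be the intersection of the first such core with $B$. Otherwise let $C_p=\emptyset$. Except with probability $Mn^b4^{-n}\le n^b/N$, all these cores exist. In that case~(\ref{e:view}) shows that, for every $p$,
\begin{equation}\label{e:core}
\begin{array}{l}
\text{if $C_p\subseteq S\subseteq B$ and $p^S$ accepts a member of $S$,}\\
\text{then $p^S$ accepts a member of $C_p$.}
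\end{array}
\end{equation}

The strings that may accompany $x$, and their total price, are
\[
W=D\cup\bigcup_{p\,:\,x\in J_p}C_p,\qquad\qquad
\Phi=\mu(x)+\sum_{y\in W}a(x,y).
\]
The sets $C_p$ do not depend on $x$, and Claim~\ref{c:pool}(d) holds for every $z$. Therefore
\begin{align*}
\ex[\Phi]
&\le\frac1{|U|}\Big(\sum_{v\in U}\mu(v)+\theta\sum_{v,y\in U}a(v,y)
 +\ex\sum_p\sum_{z\in C_p}\sum_{v\in J_p}a(v,z)\Big)\\
&\lesssim\frac{\rho^3NM+\theta\rho^2NM+M\Lambda}{\rho N}
\ \lesssim\ \frac MR+\Lambda .
\end{align*}

The event $x\in B\setminus D$ has probability $(1-\theta)/2\ge0.45$. The event $x\in\bigcup_pC_p$ has probability at most $Mn^b/|U|\le0.02$. The event $\Phi>10\,\ex[\Phi]$ has probability at most $0.1$. So we can fix $B$, $D$ and $x$ such that~(\ref{e:pop}) and~(\ref{e:core}) hold, and
\[
x\in B,\qquad x\notin D\cup\bigcup_pC_p,\qquad\Phi\lesssim M/R+\Lambda .
\]

\medskip
\noindent\emph{Step 4: Building the set.}
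Call $p$ \emph{dangerous} if $p^S(x)$ accepts for some $S$ with $x\in S\subseteq W\cup\{x\}$. There are at most $R+\Phi$ dangerous programs. To see this, count the queries of the accepting computation that lie in $S\setminus\{x\}$. If there is none, then $p^{\{x\}}(x)$ accepts and~(\ref{e:single}) applies. If there is exactly one, say $y$, then $y\in W$ and $p$ is counted in $a(x,y)$. If there are at least two, then the first two queries in $U\setminus\{x\}$ form a readable set and $p$ is counted in $\mu(x)$.

Let $S$ consist of $x$ and of the following strings for each dangerous program $p$:
\begin{itemize}
\item one member of $D\cap H(p,\tau)$ for each $\tau\in\calV(p,x)$ that is popular for $p$;
\item all members of $C_p$, if $x\in J_p$.
\end{itemize}
Then $S\subseteq W\cup\{x\}\subseteq B$ and $|S|\le1+(2^w+n^b)(R+\Phi)$. Hence $A=G\cup S$ satisfies~(\ref{e:goal}), and it avoids $F$.

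Suppose that $p^S(x)$ accepts, with view $\tau$. Then $p$ is dangerous. If $\tau$ is popular for $p$, then $S$ contains some $x'\in D\cap H(p,\tau)$. Since $S$ satisfies $\tau$, the computation $p^S(x')$ accepts by~(\ref{e:view}). If $\tau$ is rare, then $x\in J_p$, so $C_p\subseteq S$, and $p^S$ accepts some $x'\in C_p$ by~(\ref{e:core}). In both cases $x'\in S$ and $x'\neq x$. Thus no program isolates $x$ in $A$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:pool}]
Put each member of $Y$ in $U$ independently with probability $\rho$. The mean of $|U|$ is at least $\rho N/2\ge100$, so by Chebyshev's inequality~(a) fails with probability at most $0.04$. If~(b) fails, then $U$ contains a set of size $w$ that is readable for some $(p,x)$. By~(\ref{e:read}), this has probability at most $MN(2q\rho)^w\le1/N$. By~(\ref{e:a}) and~(\ref{e:read}), the two sums in~(c) have expectations at most $\rho^2NqM$ and $4q^2\rho^3NM$. Except with probability $0.2$, neither exceeds ten times its bound.

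For~(d), fix $p$ and $z$. In what follows, $T$ ranges over subsets of $Y$ of size less than $w$, including the empty set. Define
\[
\omega(T)=\sum_{x\in Y\,:\ T\text{ readable for }(p,x)}a(x,z).
\]
By~(\ref{e:read}) and the last inequality in~(\ref{e:a}), we have $\sum_T\omega(T)\lesssim M$. Call $T$ \emph{heavy} if $\omega(T)\ge\Lambda/\rho$, and \emph{light} otherwise. The number of heavy sets is $\lesssim\rho M/\Lambda\le1/\rho$. Let $f=f_1+f_2$, where
\[
f_1=\Lambda\sum_{T\text{ heavy}}\mathbf 1[T\subseteq U],\qquad
f_2=\sum_{x\in Y}\ \sum_{\substack{T\text{ light,}\\ \text{readable for }(p,x)}}
a(x,z)\,\mathbf 1[T\cup\{x\}\subseteq U].
\]

We first check that, whenever~(b) holds,
\begin{equation}\label{e:f}
\sum_{x\in J_p}a(x,z)\ \lesssim\ f .
\end{equation}
Each $x\in J_p$ has a rare view in $\calV(p,x)$, whose domain $T\subseteq U$ is readable for $(p,x)$. If $T$ is light, then $a(x,z)$ is counted in $f_2$. A heavy set $T\subseteq U$ is the domain of at most $2^w$ terms, and each rare term accounts for fewer than $L$ strings $x$. These strings contribute at most $2^wLR\lesssim\Lambda$ in total, and $T$ contributes $\Lambda$ to $f_1$. This proves~(\ref{e:f}).

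Next, condition on $Z\subseteq U$, where $Z$ is any subset of $Y$ of size at most $3wn$. The number of sets $T\subseteq Z$ is $\lesssim1$, and every other $T$ lies in $U$ with conditional probability at most $\rho$. So the conditional expectation of $f_1$ is $\lesssim\Lambda$. For $f_2$ we split the pairs $(x,T)$ into three classes.
\begin{itemize}
\item Pairs with $x\in Z$. There are $\lesssim1$ of them by~(\ref{e:read}), and each contributes at most $R$.
\item Pairs with $x\notin Z$ and $T\subseteq Z$. Each of the $\lesssim1$ light sets $T\subseteq Z$ contributes at most $\rho\,\omega(T)\le\Lambda$.
\item Pairs with $x\notin Z$ and $T\not\subseteq Z$. Since $x\notin T$, two strings outside $Z$ must fall in $U$. These pairs contribute at most $\rho^2\sum_T\omega(T)\lesssim\rho^2M$.
\end{itemize}
Thus $\ex[f\mid Z\subseteq U]\lesssim\Lambda$. By Lemma~\ref{l:tail} with $m=3n$, we have $f\lesssim\Lambda$ except with probability $N^{-3}$. There are at most $N^2$ pairs $(p,z)$. Hence all four assertions hold with probability at least $1-0.24-2/N>0$.
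\end{proof}

\section{A matching upper bound relative to a fixed oracle}

We now show that the term $k+n/3$ in Theorem~\ref{t:lower} is not an artifact of the proof.

\begin{theorem}\label{t:upper}
There are a decidable oracle $\Pi$ and a polynomial $t$ with the following property. Let $k$ be an integer with $n/3\le k\le3n/5$, and let $A$ be any set with $|\an|\le2^k$. Then for every $x\in\an$,
\[
\cd^{t,A\oplus\Pi}(x)\ \le\ k+\max\{n/3,\ 2k/3\}+O(\log n).
\]
The program makes at most two queries to $A$. They are nonadaptive and have length $n$.
\end{theorem}

The oracle stores an invertible form of a lossless condenser (see~\cite{tuz,guv}), obtained by the usual probabilistic argument. Given $m\le n$ and a permutation $\pi$ of $X$, say that $y\in A\subseteq X$ \emph{collides} under $\pi$ if there is another $y'\in A$ such that $\pi(y)$ and $\pi(y')$ have the same first $m$ bits.

\begin{lemma}\label{l:perm}
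Let $k,d\ge0$ and $k+d\le m\le n$. There are permutations $\pi_s$ of $X$, indexed by $s\in\zo^d$, such that for every $A\subseteq X$ with $|A|\le2^k$ there is an $s$ for which at most $2(n+2)2^{k-d}$ members of $A$ collide under $\pi_s$.
\end{lemma}

\begin{proof}
It suffices to treat sets of size exactly $K=2^k$. Fix one such set $A$, and choose the permutations independently at random. For each $s$ in turn, reveal the values $\pi_s(y)$, $y\in A$, one by one. Call a value a \emph{repeat} if its $m$-bit prefix has already appeared for this $s$. When $i<K$ values of $\pi_s$ have been revealed, the next one is a repeat with conditional probability at most
\[
\frac{i2^{n-m}-i}{N-i}\ \le\ i2^{-m}\ \le\ 2^{-d}.
\]
So the total number $\xi$ of repeats satisfies $\ex[2^\xi]\le(1+2^{-d})^{K2^d}\le \exp(K)$, and $\prob[\xi\ge(n+2)K]<N^{-K}$. There are at most $N^K$ sets $A$, so some choice of permutations has $\xi<(n+2)K$ for all of them. For each $A$, some $s$ then has at most $(n+2)2^{k-d}$ repeats. The number of colliding strings is at most twice the number of repeats.
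\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We may assume that $n\ge10$. Put
\[
r=\lceil\max\{n/3,\ 2k/3\}\rceil,\qquad d=k-r,\qquad m=2r.
\]
Then $d\ge0$, $k+d\le m\le n$, and $n-m\le r$. For each pair $(n,k)$, the oracle $\Pi$ supplies the bits of $\pi_s(v)$ and $\pi_s^{-1}(v)$ for the lexicographically first family that satisfies Lemma~\ref{l:perm}. This family can be found by exhaustive search, so $\Pi$ is decidable.

Fix $s$ such that the set $A'$ of colliding members of $\an$ has size at most $2(n+2)2^r$. For $v\in X$, split $\pi_s(v)$ into blocks $(v_2,v_1,v_0)$ of lengths $r$, $r$ and $n-2r$. The program contains $n$, $k$ and $s$, and it rejects every input $v$ that is not in $\an$. There are two cases.

If $x\notin A'$, the program also contains $(x_2,x_1)$ and accepts when $(v_2,v_1)=(x_2,x_1)$. It accepts only $x$, and its length is $d+2r+O(\log n)=k+r+O(\log n)$.

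Now let $x\in A'$. Among the strings $y\in\an\setminus\{x\}$ with $(y_2,y_1)=(x_2,x_1)$, choose one for which $y_0$ and $x_0$ have the longest common prefix. Let $j$ be the first position in which they differ.

Let $\mathbb F$ be the field of size $2^{r'}$, where $r'=r+\lceil\log(n+2)\rceil+3$. It can be constructed in polynomial time~\cite{shoup}. Padding with zeros, we regard blocks as elements of $\mathbb F$, and we define the fingerprints
\[
g_\alpha(v)=v_2\alpha^2+v_1\alpha+v_0\qquad(\alpha\in\mathbb F).
\]
Two distinct strings have the same fingerprint for at most two values of $\alpha$. Since $|\mathbb F|>2|A'|$, there is an $\alpha$ such that no member of $A'\setminus\{y\}$ has the fingerprint $\beta=g_\alpha(y)$.

The program contains $\alpha$, $\beta$ and $j$, so its length is $d+2r'+O(\log n)=k+r+O(\log n)$. On input $v$ it computes
\[
u_0=\beta-v_2\alpha^2-v_1\alpha
\]
and rejects unless $u_0$ represents a block of length $n-2r$. It then computes $u=\pi_s^{-1}(v_2,v_1,u_0)$. It accepts if $v$ and $u$ are both in $A$ and the blocks $u_0$ and $v_0$ first differ in position $j$.

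On input $x$ the program obtains $u=y$ and accepts. Conversely, suppose that it accepts $v$. Then $u$ and $v$ are distinct members of $\an$ with the same first two blocks, so $u\in A'$. Since $g_\alpha(u)=\beta$, we have $u=y$. Hence $(v_2,v_1)=(x_2,x_1)$. Moreover, $v_0$ and $x_0$ both first differ from $y_0$ in position $j$, so they agree in their first $j$ bits. If $v\neq x$, this contradicts the choice of $y$.
\end{proof}

For $k<n/3$ we use the programs of~\cite{bfl}, which have length $2k+O(\log n)$ and query only their input. Together with Theorems~\ref{t:lower} and~\ref{t:upper}, this gives the exact worst case.

\begin{corollary}
Let $\Pi$ be the oracle of Theorem~\ref{t:upper} and let $t$ be a sufficiently large polynomial. For integers $0\le k\le n/2$,
\[
\max_{A\,:\,|\an|=2^k}\ \max_{x\in\an}\ \cd^{t,A\oplus\Pi}(x)\ =\ \min\{2k,\ k+n/3\}\pm O(\log n).
\]
For $k\le n/3$, the same holds without $\Pi$.
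\end{corollary}

\noindent\textbf{Remarks.}
(1) The second query is essential in the black-box model. Programs that query only their input need $\min\{2k,n\}-O(1)$ bits, by the following elementary form of the cover-free bound. Let $2\le K=2^k\le N$, and suppose that there are $M\le\min\{K^2/4,N/2\}$ programs. Whether a program accepts a member of $A$ does not depend on the rest of $A$, so each program defines a fixed subset of $X$. Choose $K/2$ strings, none of which forms one of these subsets by itself. Some chosen string $x$ is isolated among the chosen ones by at most $2M/K\le K/2$ programs. Adding a second accepted string for each of these programs gives a set of size at most $K$ in which $x$ is not isolated.

\smallskip

(2) The oracle $\Pi$ can be dropped if permutations as in Lemma~\ref{l:perm} can be computed and inverted in polynomial time. The parameters of the explicit condensers of~\cite{guv} just fail to give any gain over $2k$. For error $2^{-h}$, they have seed length about $(1+1/\gamma)h$ and output length about $(1+\gamma)k$. The first case of the proof would need $\gamma<1$, and the second would need $\gamma>1$.

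\smallskip

(3) For $n/2<k\le(1-\epsilon)n$, our results place the worst case relative to $\Pi$ between $(k+2n)/3$ and $\min\{5k/3,\,n\}$, up to $O(\log n)$. We leave its value in that range open.

\end{document}
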